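\documentclass{amsart}
\usepackage{amsmath,amssymb}
\usepackage[hidelinks]{hyperref}
\usepackage{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\B}{\mathbb B}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\dist}{dist}

\begin{document}
\title[Width, weights and slopes]{Approximation by Logistic Neural Networks:
The Sharp Trade-off between Width, Weights and Prescribed Slopes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We determine when a logistic or hyperbolic tangent network can inherit the order
$r\ge2$ of Steklov integrals. Consider networks on $[0,1]$ with $n$ neurons, slopes
in a prescribed set of $m$ numbers, and outer weights of $\ell^p$ mean at most
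$K\|f\|_p$, where $K\ge1$ and $1\le p\le\infty$. Centres and weights may depend
arbitrarily on the target $f$. For the best set of slopes, the least constant
$A\ge1$ in the Jackson inequality of order $r$ has exact order
$\max\{1,\ell_m/\log(K\ell_m)\}^r$, where $\ell_m$ is the $m$-fold iterated logarithm
of $n$, truncated below at $2$. This holds uniformly in $n,m,K,p$, and the order is
attained by a linear operator built from Steklov integrals. The loss disappears if a
single slope may depend on $f$. It also disappears in $L^2$ on the ball of $\R^d$,
$d\ge2$, where one prescribed slope gives the Jackson inequality with outer weights
of the smallest possible order.
\end{abstract}
\maketitle

\section{Introduction}
A generalized sampling series rebuilds a function from data on a grid by means of
translates of one kernel \cite{BS}. Its order of approximation is governed by the
Strang--Fix conditions, which require the Fourier transform of the kernel to vanish to
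high order at the nonzero points of a lattice \cite{SF}. Costarelli \cite{C} took
Steklov integrals of order $r$ as the data and obtained high-order estimates under
conditions of this type.

Neural network (NN) operators are sampling series whose kernel
$\phi_\sigma(x)=\frac12[\sigma(x+1)-\sigma(x-1)]$ comes from a sigmoidal function
$\sigma$, see \cite{CS}. Karaman, Turgay and Acar \cite{KTA} combined the two ideas in
the Steklov NN operators, which on $[0,1]$ read
\begin{equation}\label{snno}
F_n^r(f;x)=\frac{\sum_{k=0}^{n-r}f_{r,1/n}(k/n)\,\phi_\sigma(nx-k)}
{\sum_{k=0}^{n-r}\phi_\sigma(nx-k)} .
\end{equation}
They studied convergence and gave an estimate by the first modulus of continuity. The
question remains whether the order $r$ of the Steklov integrals can be passed on to the
network. For the logistic function, which is the activation throughout this paper, the
Strang--Fix conditions of order two fail. But that is a statement about one lattice and
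one scale. One may rescale the neurons, move their centres, combine several operators,
or choose the coefficients nonlinearly.

If the outer weights are unrestricted, every order is attainable; see Mhaskar \cite{M},
Goebbels \cite{G}, and, with a single slope, Li, Mao and Xu \cite{LMX}. Fu and Wang
\cite{FW} and Bi and Deng \cite{BD} recently obtained the optimal $L^2$ Sobolev rates
in dimension $d\ge2$ with $O(n^d)$ neurons of one slope, of order $n/\log n$. They
bound the weights by powers of $n$ which are not claimed to be sharp.

Two features of \eqref{snno} are common to the classical NN operators: the slopes are
fixed before $f$ is seen, and the weights are controlled by the norm of $f$. We find
the exact price of these two features. Let $J_{r,p}(n,m,K)\ge1$ be the best Jackson
constant for $n$ neurons, $m$ prescribed slopes and weight bound $K$
(Definition \ref{def}). For $r\ge2$, $1\le p\le\infty$ and $K\ge1$ we prove
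\begin{equation}\label{law}
J_{r,p}(n,m,K)\asymp\Lambda^r,\qquad
\Lambda:=\max\Big\{1,\frac{\ell_m}{\log(K\ell_m)}\Big\},\qquad
\ell_0:=n,\quad \ell_{k+1}:=\max\{2,\log\ell_k\},
\end{equation}
with constants depending only on $r$. Thus one slope and bounded weights lose exactly
the factor $(\log n/\log\log n)^r$. With one slope there is no loss precisely when $K$
is at least a positive power of $n$, with two slopes precisely when $K$ is at least a
positive power of $\log n$, and so on.

The lower bound is the main part of the paper. It assumes no lattice, no kernel and no
linearity, so training all centres and all weights does not improve on the order of an
explicit linear operator. Its proof rests on Steklov integrals taken in the
\emph{imaginary} direction, which turn logistic neurons into step functions wherever
they are centred. We also find two ways around the obstruction. One slope suffices if
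it may depend on $f$. In $L^2$ in dimension $d\ge2$, the single prescribed slope $n$
suffices, with weights of optimal order. In particular, the logarithmic correction of
the slope in \cite{FW,BD} can be avoided for the $L^2$ error.

The upper bounds use known ideas. Deconvolution followed by Poisson summation is
familiar from \cite{MS,HR} and is applied to sigmoids in \cite{FW,BD}. Spending more
neurons per wavelength on coarser scales follows Hangelbroek and Ron \cite{HR}. The
passage to ridge functions by cubature goes back to Petrushev \cite{P}. The inversion
of logistic convolution by imaginary shifts is a form of the Stieltjes inversion
formula, cf.\ \cite{HW}.

Section \ref{sec2} collects definitions and auxiliary facts. In Section \ref{sec3} we
construct the operators, prove the lower bound, and then treat a trained slope and
several variables.

\section{Preliminaries}\label{sec2}
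Let $I=[0,1]$ and let $\|\cdot\|_p$ be the norm of $L^p(I)$. Target functions are real,
and continuous when $p=\infty$. Always $n\ge2$. Unless otherwise stated, $C$ denotes
constants depending only on $r$. With $\omega_r$ the usual modulus of smoothness, put
\[
\Omega_r(f,\delta)_p:=\omega_r(f,\delta)_p+\delta^r\|f\|_p .
\]
The second term accounts for polynomials, which a network does not reproduce exactly.
For $0<\delta\le1$, on an interval or a ball, $\Omega_r(f,\delta)_p$ is equivalent to
$\inf_v\{\|f-v\|_p+\delta^r\|v\|_{W_p^r}\}$, see \cite{JS}. Hence, for a linear map $R$
into a normed space,
\begin{equation}\label{interp}
\|Rv\|\le A\min\{\|v\|_p,\,n^{-r}\|v\|_{W^r_p}\}\ \text{ for all }v
\quad\Longrightarrow\quad \|Rf\|\le CA\,\Omega_r(f,1/n)_p .
\end{equation}

Let $\sigma(x)=(1+e^{-x})^{-1}$. A \emph{network with $n$ neurons} is a function
\begin{equation}\label{net}
g(x)=c_0+\sum_{j=1}^nc_j\,\sigma\big(w_j(x-x_j)\big)
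\end{equation}
with slopes $w_j>0$, centres $x_j\in\R$ and weights $c_j\in\R$. Negative slopes and
$\tanh$ give nothing new, because $\sigma(-x)=1-\sigma(x)$ and
$\tanh x=2\sigma(2x)-1$. We write $|c|_p=(\frac1n\sum_{j=1}^n|c_j|^p)^{1/p}$, with the
maximum for $p=\infty$. The constant $c_0$ is not restricted.

\begin{definition}\label{def}
$J_{r,p}(n,m,K)$ is the infimum of the numbers $A\ge1$ for which there is a set
$W\subset(0,\infty)$, $|W|\le m$, such that every $f\in L^p(I)$ admits a network
\eqref{net} with
\[
w_1,\dots,w_n\in W,\qquad |c|_p\le K\|f\|_p,\qquad \|f-g\|_p\le A\,\Omega_r(f,1/n)_p .
\]
\end{definition}

Let $\log^*n$ be the first $k\ge1$ with $\ell_k=2$. Since $e^y\ge2y$,
\begin{equation}\label{sum}
\sum_{0\le k<\log^*n}\ell_k^{-1}\le1 .
\end{equation}

The Steklov integrals in \eqref{snno} are those of Sendov and Popov \cite{SP}:
\[
f_{r,h}(x)=h^{-r}\int_{[0,h]^r}\sum_{j=1}^r(-1)^{j+1}\binom rj
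f\Big(x+\frac jr(t_1+\dots+t_r)\Big)\,dt_1\cdots dt_r .
\]
They reproduce polynomials of degree less than $r$, and
$|f_{r,h}(x)|\le Ch^{-1}\int_x^{x+rh}|f|$. For $n\ge2r$, let $Q_nf$ be given on each
cell $[k/n,(k+1)/n)$ by the polynomial of degree less than $r$ that interpolates the
values $f_{r,1/n}(j/n)$ at $r$ consecutive nodes, starting from $j=\min\{k,n-2r+1\}$.
The two properties just mentioned and Taylor's formula give
\begin{equation}\label{Q}
\|Q_nf\|_p\le C\|f\|_p,\qquad \|f-Q_nf\|_p\le Cn^{-r}\|f\|_{W_p^r}.
\end{equation}

Fix a linear extension $f\mapsto F$ from $I$ to $2\pi$-periodic functions, bounded in
$L^p$ and in $W_p^r$ uniformly in $p$. Fix a smooth even function $\chi$, equal to $1$
on $[-\frac12,\frac12]$ and supported in $[-1,1]$. Let $V_\nu$ be the Fourier multiplier
$\chi(|\cdot|/\nu)$. It is convolution with a dilate of a Schwartz function of integral
$1$ whose higher moments vanish. So, in $L^p$ and for all $\nu>0$,
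\begin{equation}\label{V}
\|V_\nu F\|\le C\|F\|,\qquad \|F-V_\nu F\|\le C\nu^{-r}\|F\|_{W_p^r}.
\end{equation}

The \emph{imaginary Steklov integral} is
\[
S_wu(z):=\frac w{2\pi}\int_{-\pi/w}^{\pi/w}u(z+iy)\,dy .
\]

\begin{lemma}\label{prop}
The logistic function has the following properties.
\begin{enumerate}
\item[(i)] The Fourier transform of $\rho_w(x):=w\sigma'(wx)$ is
$\widehat\rho_w(\tau)=\dfrac{\pi\tau/w}{\sinh(\pi\tau/w)}$, and
$S_we^{i\tau\cdot}=e^{i\tau\cdot}/\widehat\rho_w(\tau)$.
\item[(ii)] The poles of $\sigma$ are simple and form the set $\Pi=\pi i(2\Z+1)$.
Moreover $|\sigma(\zeta)|\le C(1+1/\dist(\zeta,\Pi))$.
\item[(iii)] $|\sigma(\zeta)-\mathbf 1_{\re\zeta>0}|\le2e^{-|\re\zeta|}$ if $\zeta\in\R$
or $|\re\zeta|\ge1$. Also $|\sigma''(\zeta)|\le Ce^{-|\re\zeta|}$ if $|\im\zeta|\le1$.
\item[(iv)] For $a\in\R$ and $\re z\ne a$ we have
$S_w[\sigma(w(\cdot-a))](z)=\mathbf 1_{\re z>a}$.
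\end{enumerate}
\end{lemma}
\begin{proof}
The first formula in (i) is the characteristic function of the logistic distribution.
The rest of (i)--(iii) follows directly from the definitions. For (iv), expand
$\sigma(\zeta)$ in powers of $e^{\zeta}$ if $\re\zeta<0$, and of $e^{-\zeta}$ if
$\re\zeta>0$. The mean over the period $2\pi i$ is the constant term.
\end{proof}

The next lemma describes what one slope can do.

\begin{lemma}\label{layer}
Let $\gamma\ge1$, $w\ge10\gamma$, $h=1/(\gamma w)$ and $0<\nu\le1/h$. Let the real
function $u$ be either a trigonometric polynomial of degree at most $\nu$, with
$\|\cdot\|$ the norm of $L^p(-\pi,\pi)$, or an element of $L^2(\R)$ with spectrum in
$[-\nu,\nu]$, with $p=2$ and $\|\cdot\|$ the norm of $L^2(\R)$. The network
\[
Tu(x):=\sum_{|kh|\le2}a_k\,\sigma\big(w(x-kh)\big),\qquad a_k:=h\,(S_wu')(kh),
\]
has at most $5/h$ neurons, and
\begin{equation}\label{wt}
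\Big(h\sum_{|kh|\le2}|a_k|^p\Big)^{1/p}\le C\nu h\,e^{\pi\nu/w}\|u\| .
\end{equation}
On $[-1,1]$ we have $Tu=\mathrm{const}+u+R+\widetilde R$, where
$\|R\|\le Ce^{-\gamma}\|u\|$ and $|\widetilde R|\le Ce^{-w/2}\|u\|$. In the second case
the spectrum of $R$ lies in $\{|\tau|\ge\nu\}$.
\end{lemma}
\begin{proof}
Put $\beta=\pi\nu/w\le\pi\gamma$. Bernstein's inequality $\|u'\|\le\nu\|u\|$ and Taylor's
series give $\|u(\cdot+iy)\|\le e^{\nu|y|}\|u\|$. So the real function $U=S_wu'$
satisfies $\|U\|\le\nu e^\beta\|u\|$ and $h\|U'\|\le\|U\|$. Since
$|a_k|\le\int_{kh}^{kh+h}(|U|+h|U'|)$, H\"older's inequality gives \eqref{wt}. It also
shows that the sum of the $|a_k|$ with $kh$ in any unit interval is at most
$C\nu e^\beta\|u\|$. By Lemma \ref{prop}(iii), $Tu$ therefore differs on $[-1,1]$ from
\[
\Phi(x):=\sum_{k\in\Z}a_k\big[\sigma(w(x-kh))-\mathbf 1_{k<0}\big]
\]
by a constant and a term bounded by
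$C\nu e^{\beta-w}\|u\|\le C\gamma we^{\pi\gamma-w}\|u\|\le Ce^{-w/2}\|u\|$.

We have $\Phi'=\sum_ka_k\rho_w(\cdot-kh)$. For $u=e^{i\tau\cdot}$, Poisson summation
gives
$\Phi'(x)=i\tau\sum_q\widehat\rho_w(\tau_q)e^{i\tau_qx}/\widehat\rho_w(\tau)$, where
$\tau_q=\tau+2\pi q/h$. By integration and superposition, in general
\[
\Phi=\mathrm{const}+u+R,\qquad R(x)=\sum_{q\ne0}e^{2\pi iqx/h}R_qu(x),
\]
where $R_q$ is the Fourier multiplier
\[
\frac{\sinh(\pi\tau/w)}{\sinh(\pi\tau/w+2\pi^2\gamma q)}
=\pm2\sinh(\pi\tau/w)\sum_{j=1,3,5,\dots}e^{-2\pi^2\gamma|q|j}e^{\mp j\pi\tau/w}
\]
and $\pm$ is the sign of $q$. The right side is a series of imaginary shifts. Hence
\[
\|R_qu\|\le2e^\beta\sum_{j\ge1}e^{-j(2\pi^2\gamma|q|-\beta)}\|u\|\le Ce^{-\gamma|q|}\|u\|.
\]
Finally, $|\tau_q|\ge\nu$ for $|\tau|\le\nu$ and $q\ne0$.
\end{proof}

We shall also need a standard form of propagation of smallness.

\begin{lemma}\label{small}
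There are absolute constants $\eta\in(0,\frac14)$ and $C$ with the following property.
Let $\Phi$ be holomorphic with $|\Phi|\le1$ in the unit disc, and let
$|\Phi|\le\varepsilon<1$ on $(-1,1)$ outside a set of measure at most $\eta$. Then
$|\Phi(z)|\le C\varepsilon^{3/4}$ for $|z|\le\eta$.
\end{lemma}
\begin{proof}
Let $P$ be the Taylor polynomial of $\Phi$ of degree
$k=\lceil\log_2(1/\varepsilon)\rceil$. Then $|\Phi-P|\le\varepsilon$ for
$|z|\le\frac12$. By the Remez inequality \cite[Section 5.1]{BE}, a real polynomial of
degree $k$ that is bounded by $1$ on $[-\frac12,\frac12]$ outside a set of measure $\eta$
is bounded by $e^{Ck\sqrt\eta}$ on this interval. Bernstein's bound for polynomials on
ellipses extends the estimate to $|z|\le\eta$ at the cost of a factor $e^{Ck\eta}$.
Applying this to the real and imaginary parts of $P$, we get
$|P(z)|\le4\varepsilon e^{Ck\sqrt\eta}$ for $|z|\le\eta$. Choose $\eta$ with
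$e^{C\sqrt\eta}\le2^{1/4}$.
\end{proof}

\section{Main Results}\label{sec3}
We begin with the construction. It uses the same data as the operators \eqref{snno}.

\begin{theorem}\label{upper}
Let $r,m\ge1$ and $K\ge1$. There is a linear operator $G_n$ of the form \eqref{net},
with fixed centres and at most $m$ fixed slopes, whose coefficients are linear
combinations of the numbers $f_{r,1/n}(k/n)$, $0\le k\le n-r$, such that for all
$1\le p\le\infty$ and $f\in L^p(I)$
\[
|c|_p\le K\|f\|_p,\qquad \|f-G_nf\|_p\le C\Lambda^r\,\Omega_r(f,1/n)_p .
\]
\end{theorem}
\begin{proof}
For $n\le n_0(r)$ take $G_n=0$. Let $n$ be large. We may assume $m\le\log^*n$, because
$\Lambda$ does not change for larger $m$. Let $B\ge20\pi(2r+1)$ be a constant to be
chosen, and set
\[
h_k=\frac{10\ell_k}n,\quad \nu_k=\frac n{B\ell_k^2}\quad(1\le k<m),\qquad
h_m=\frac{10}n,\quad \nu_m=\frac n{B\Lambda}.
\]
For $1\le k\le m$ put $\gamma_k=(2r+1)\ell_k$ and $w_k=1/(\gamma_kh_k)$. These parameters
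satisfy the assumptions of Lemma \ref{layer}; call the resulting operators $T_k$. The
$\nu_k$ are nondecreasing, since $\Lambda\le2\ell_m\le\ell_{m-1}^2$. Define
\[
u_1=V_{\nu_1}F,\qquad u_k=V_{\nu_k}F-V_{\nu_{k-1}}F\quad(2\le k\le m),\qquad
\mathcal Tf=c_0+\sum_{k=1}^mT_ku_k,
\]
where $c_0$ is determined by $\int_I(\mathcal Tf-f)=0$. Let $G_n=\mathcal TQ_n$. By
\eqref{sum} the number of neurons is at most $\sum_k5/h_k\le n$.

For $k<m$ we have $\pi\nu_k/w_k\le\frac12$, while
$\pi\nu_m/w_m\le\ell_m/(2\Lambda)\le\frac12\log(K\ell_m)$. As $h_k\ge1/n$, the estimates
\eqref{wt}, \eqref{V} and \eqref{Q} show that the weights of $G_nf$ satisfy
\[
|c|_p\le\frac CB\Big(\sum_{1\le k<m}\frac1{\ell_k}+\frac{\sqrt{K\ell_m}}\Lambda\Big)\|f\|_p
\le\frac CB(1+K)\|f\|_p .
\]
Here we used $1/\Lambda\le\log(K\ell_m)/\ell_m\le\sqrt{K\ell_m}/\ell_m$. The constant $C$
is independent of $B$, and we fix $B\ge2C$.

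Since $e^{-w_k/2}\le e^{-\gamma_k}\le\ell_{k-1}^{-2r-1}$, Lemma \ref{layer} gives
\[
\|f-\mathcal Tf\|_p\le2\|F-V_{\nu_m}F\|+C\sum_{k=1}^m\ell_{k-1}^{-2r-1}\|u_k\| .
\]
By \eqref{V}, $\|u_k\|\le C\min\{\|f\|_p,(\ell_{k-1}^2/n)^r\|f\|_{W_p^r}\}$; for $k=1$
this holds because $\ell_0=n$. By \eqref{sum} we obtain
\[
\|f-\mathcal Tf\|_p\le C\min\{\|f\|_p,\,(\Lambda/n)^r\|f\|_{W_p^r}\}.
\]
In particular $\mathcal T$ is bounded. By \eqref{Q} the same estimate holds for
$f-G_nf=f-\mathcal Tf+\mathcal T(f-Q_nf)$. Now apply \eqref{interp}.
\end{proof}

We turn to the lower bound. Until the end of the proof of Theorem \ref{lower} all
constants are absolute. For $K,L\ge1$, consider the following property of a finite set
$W\subset(0,\infty)$.
\begin{itemize}
\item[(H)] For each $\mu\in[L,n]$ there is a network $g$ with $n$ neurons and slopes in
$W$ such that
\[
\sum_{j=1}^n|c_j|\le Kn,\qquad \int_{1/4}^{3/4}|g(x)-\sin(nx/\mu)|\,dx\le(L/\mu)^2 .
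\]
\end{itemize}
The key lemma shows that, for $\mu=e^t$, the work cannot be done by a few slopes close
to $n$ together with very flat and very steep ones. Put $\kappa=\eta/8000$,
$A_0=2/\kappa$ and
\[
W(t):=W\cap[\,ne^{-3t},\,A_0nt\,].
\]
These sets increase with $t$.

\begin{lemma}\label{gap}
There is an absolute constant $C_0$ such that the following holds. Assume {\rm(H)},
$t\ge C_0\log(3KL)$ and $e^{2t}\le n$. Then $W(t)\ne\emptyset$ and
\begin{equation}\label{key}
t\le C_0s^2a^2b,\qquad\text{where}\quad s=|W(t)|,\quad
a=\max\Big\{1,\frac n{\min W(t)}\Big\},\quad b=\frac{\max W(t)}n .
\end{equation}
\end{lemma}
\begin{proof}
It suffices to prove \eqref{key} when $W(t)\neq\emptyset$. Indeed, if $W(t)$ were empty,
\eqref{key} for $W\cup\{n\}$ would give $t\le C_0$, which is false. So suppose that
$W(t)\ne\emptyset$ and $t>C_0s^2a^2b$. Below, $C_0$ is large and the constants $C$ do
not depend on it. Put
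\[
\mu=e^t,\qquad \xi=\frac n\mu\ge\mu,\qquad f(x)=\sin\xi x,\qquad
\delta=\frac\kappa n,\qquad H=\frac{2\pi sa}{\eta n}.
\]
Since $ab\ge1$, we have $1\le nH\le Ct$. Hence $\delta\le H$, and $\xi H\le Ct/\mu$ is
as small as we wish. Moreover $KL^2\le\mu^{2/C_0}$, and
\begin{equation}\label{height}
wH\ge1\quad(w\in W(t)),\qquad \sum_{w\in W(t)}\frac\pi w\le\frac{\eta H}2 .
\end{equation}

Let $g$ be given by (H), and let $\widetilde g(x)=\frac12[g(x)-g(x+\pi/\xi)]$. As
$f(x+\pi/\xi)=-f(x)$, we have $\int_{1/4}^{2/3}|\widetilde g-f|\le L^2\mu^{-2}$. From now
on $c_j,w_j,x_j$ are the parameters of the $2n$ neurons of $\widetilde g$; still
$\sum|c_j|\le Kn$. Write $\widetilde g=g_{\rm fl}+g_{\rm ac}+g_{\rm st}$, according as
the slope is \emph{flat} ($w_j<n\mu^{-3}$), \emph{active} ($w_j\in W(t)$) or
\emph{steep} ($w_j>A_0nt$). With $\Delta u(z)=u(z+\delta)-u(z)$, define
\[
v=f-g_{\rm fl},\qquad \Psi=\Delta v-\Delta g_{\rm ac},\qquad
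Y=\bigcup_j\,[x_j-2\delta,x_j+2\delta].
\]
Note that $|Y|\le8\kappa$.

\emph{Step 1: steep and flat neurons.} By Lemma \ref{prop}(iii), a steep neuron satisfies
\[
\int_{\R\setminus Y}\big|\Delta[\sigma(w_j(\cdot-x_j))]\big|\le Ce^{-w_j\delta}/w_j
\le C\mu^{-2}/n .
\]
Since $\Psi=\Delta(f-\widetilde g)+\Delta g_{\rm st}$, it follows that
\begin{equation}\label{real}
\int_{[1/4,3/5]\setminus Y}|\Psi|\le CKL^2\mu^{-2}.
\end{equation}
The flat neurons come in pairs with opposite weights and with centres $\pi/\xi$ apart.
They satisfy $w_j(2H+\pi/\xi)\le1$. So the bound for $\sigma''$ gives, for real $x$,
\begin{equation}\label{flat}
\Gamma(x):=\sup_{|z-x|\le2H}|g_{\rm fl}'(z)|
\le\frac C\xi\sum_{\rm flat}|c_j|w_j^2e^{-w_j|x-x_j|},\qquad
\int_\R\Gamma\le\frac{CKn^2}{\xi\mu^3}=\frac{CK\xi}\mu .
\end{equation}

\emph{Step 2: choice of a window.} The set
$X=\{x\in[\frac13,\frac12]:\cos\xi x\ge\frac12\}$ has measure at least $1/20$, because
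$\xi$ is large. Write $I_x=[x-H,x+H]$ and consider the five functions of $x$
\[
\frac1H\int_{I_x\setminus Y}|\Psi|,\qquad \frac{|I_x\cap Y|}H,\qquad
\#\{j:|x_j-x|\le3H\},\qquad \sum_j|c_j|e^{-|x_j-x|/H},\qquad \Gamma(x).
\]
By Fubini's theorem, \eqref{real} and \eqref{flat}, their integrals over $X$ are at most
\[
CKL^2\mu^{-2},\qquad 16\kappa,\qquad 12nH,\qquad 2KnH,\qquad CK\xi/\mu,
\]
respectively. Since $5/120<1/20$, Markov's inequality gives a point $x_*\in X$ at which
each function is at most $120$ times the corresponding bound. In particular
$|I_{x_*}\cap Y|\le\eta H/4$. By Markov's inequality again,
\begin{equation}\label{most}
|\Psi|\le CKL^2\mu^{-2}\quad\text{on $I_{x_*}$ outside a set of measure at most }\eta H .
\end{equation}
As $\xi H$ and $K/\mu$ are small, we have $\re v'\ge\xi/4$ and $|v'|\le2\xi$ for
$|z-x_*|\le2H$. Thus on the disc $\mathcal D=\{|z-x_*|\le H\}$
\begin{equation}\label{signal}
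\re\Delta v\ge\frac\kappa{4\mu},\qquad |\Delta v|\le1 .
\end{equation}

\emph{Step 3: passage to the complex plane.} Let $Z$ be the set of poles, in
$|z-x_*|<2H$, of the functions $\sigma(w_j(z-x_j))$ and $\sigma(w_j(z+\delta-x_j))$ with
$w_j$ active. Only neurons with $|x_j-x_*|\le3H$ contribute, and each contributes at
most $Cw_jH$ poles. Therefore
\begin{equation}\label{poles}
|Z|\le C(nH)^2b\le Cs^2a^2b\le Ct/C_0 .
\end{equation}
Let $P(z)=\prod_{\zeta\in Z}\frac{z-\zeta}{3H}$. Each factor has modulus at most $1$ on
$\mathcal D$, and $P\Psi$ is holomorphic there.

Consider an active neuron with $|x_j-x_*|\le3H$. By Lemma \ref{prop}(ii) and
\eqref{height}, each of the two functions above is bounded at $z\in\mathcal D$ by
$C(1+H/|z-\zeta|)$, where $\zeta$ is its nearest pole. Either $\zeta\in Z$ or
$|z-\zeta|\ge H$, so its product with $P$ is bounded by $C$. For an active neuron with
$|x_j-x_*|>3H$, Lemma \ref{prop}(iii) bounds the difference of the two functions on
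$\mathcal D$ by $Ce^{-|x_j-x_*|/H}$. Summing and using \eqref{signal}, we get
$|P\Psi|\le CKnH\le CKt$ on $\mathcal D$. In view of \eqref{most}, Lemma \ref{small}
applies with $\varepsilon=\mu^{-2}$ to $(P\Psi)(x_*+H\,\cdot)/(CKL^2t)$. It yields
\begin{equation}\label{complex}
|P(z)\Psi(z)|\le CKL^2t\,\mu^{-3/2}\qquad(|z-x_*|\le\eta H).
\end{equation}

\emph{Step 4: the imaginary Steklov integral.} The real points $x\notin Y$ with
$|x-x_*|\le\eta H/2$ form a set of measure at least $3\eta H/4$. On this set each
function $\log(3H/|x-\re\zeta|)$, $\zeta\in Z$, is nonnegative and has integral at most
$6H$. So at some point $x$ of the set their sum is at most $8|Z|/\eta$. Then
$|P(x+iy)|\ge e^{-8|Z|/\eta}$ for all real $y$. By \eqref{poles} and \eqref{complex},
\begin{equation}\label{vertical}
|\Psi(x+iy)|\le Ct\,\mu^{-3/2+C/C_0}\qquad(|y|\le\eta H/2).
\end{equation}
Let $S=\prod_{w\in W(t)}S_w$. The factors commute, and by \eqref{height} $Su(x)$ is an
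average of $u$ over the segment in \eqref{vertical}. Since $x\notin Y$, the numbers
$x-x_j$ and $x+\delta-x_j$ are nonzero and have the same sign. By
Lemma \ref{prop}(iv), $S_{w_j}\Delta[\sigma(w_j(\cdot-x_j))]$ vanishes on the whole line
$\re z=x$. Hence $S\Delta g_{\rm ac}(x)=0$, and \eqref{signal} gives
\[
\frac\kappa{4\mu}\le\re S\Delta v(x)=\re S\Psi(x)\le Ct\,\mu^{-3/2+C/C_0}.
\]
As $\mu=e^t$ and $t\ge C_0$, this is impossible for large $C_0$.
\end{proof}

Repeated use of the lemma produces a new slope at each level of a tower of exponentials.

\begin{theorem}\label{lower}
Let $r\ge2$, $m\ge1$, $A,K\ge1$ and $|W|\le m$. Suppose that for each $\mu\in[1,n]$
there is a network $g$ with $n$ neurons, slopes in $W$ and $|c|_1\le K$ such that
\[
\int_{1/4}^{3/4}|g(x)-\sin(nx/\mu)|\,dx\le A\mu^{-r}.
\]
Then $A\ge(\Lambda/C)^r$ with an absolute constant $C$.
\end{theorem}
\begin{proof}
Property (H) holds with $L=A^{1/r}$. Put
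\[
M=L\log(3KL),\qquad t_0=C_0M,\qquad t_1=C_2M,\qquad t_{k+1}=e^{14t_k}\quad(k\ge1),
\]
where $C_2>C_0$ is a large absolute constant. We claim that $n<t_{m+1}$. Suppose not.
Then Lemma \ref{gap} applies to all $t\in[t_0,t_m]$, and $n\ge(3KL)^{14C_2}$. In
particular $W\ne\emptyset$. Let $w^*=\max W$.

\emph{The largest slope.} We first show that
\begin{equation}\label{top}
n/w^*\le C_1M
\end{equation}
with $C_1$ independent of $C_2$. Fix $\psi_0\in C_c^\infty(\frac14,\frac34)$ with
integral $1$. Let $\mu=DL$, where $D$ is a large absolute constant, and put $\xi=n/\mu$,
$f(x)=\sin\xi x$, $\psi(x)=\psi_0(x)\cos\xi x$. If $C_2$ is large in terms of $D$, then
$\xi$ is large and $K\mu^2/n$ is small. For $g$ from (H) we have $\int f'\psi\ge\xi/3$
and $|\int(f-g)\psi'|\le C\xi/D^2$. Hence $\int g'\psi\ge\xi/4$. On the other hand,
$|\widehat{g'}(\tau)|\le CKne^{-|\tau|/w^*}$ by Lemma \ref{prop}(i), while
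$\int|\widehat\psi|\le C$ and $\int_{|\tau|\le\xi/2}|\widehat\psi|\le C/\xi$. Parseval's
identity, divided by $\xi$, gives
\[
1\le CK\mu\,e^{-\xi/(2w^*)}+CK\mu^2/n .
\]
The last term is at most $\frac12$. So $n/w^*\le2\mu\log(2CK\mu)$, which proves
\eqref{top}.

\emph{The other slopes.} Let $W'(t)=W(t)\setminus\{w^*\}$. We show by induction that
$|W'(t_k)|\ge k$ for $1\le k\le m$.

If $W'(t_1)=\emptyset$, then $W(t_0)=W(t_1)=\{w^*\}$ by Lemma \ref{gap}. In particular
$w^*/n\le A_0t_0$. Now \eqref{key} at $t_1$ and \eqref{top} give
\[
C_2M\le C_0\max\{w^*/n,\,n/w^*\}\le C_0\max\{A_0C_0,C_1\}M,
\]
which is false for large $C_2$.

Let $1\le k<m$, and suppose that $|W'(t_k)|\ge k$ but $|W'(t_{k+1})|\le k$. Then
$W'(t)=W'(t_k)$ for all $t\in[t_k,t_{k+1}]$. For these $t$ we have $s\le k+1\le t_k$ and
$a\le e^{3t_k}$ in \eqref{key}. Let $t'=e^{7t_k}$. If $w^*\notin W(t')$, then
$b\le A_0t_k$ at $t=t'$, and \eqref{key} gives $e^{7t_k}\le C_0A_0t_k^3e^{6t_k}$. If
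$w^*\in W(t')$, then $b\le A_0t'$ at $t=t_{k+1}$, and \eqref{key} gives
$e^{14t_k}\le C_0A_0t_k^2e^{13t_k}$. Both inequalities are false, since $t_k\ge C_2$.
This completes the induction.

Thus $|W|\ge|W'(t_m)|+1>m$, a contradiction. So $n<t_{m+1}$. Since
$\log(15t_{k+1})\le15t_k$, we get $\ell_j\le15t_{m+1-j}$ for $0\le j\le m$. In particular
\[
\ell_m\le15C_2\,L\log(3KL).
\]
If $L\ge\ell_m$, then $L\ge\Lambda/2$. Otherwise $\log(3KL)\le3\log(K\ell_m)$, and the
last display, together with $L\ge1$, gives $L\ge\Lambda/C$.
\end{proof}

We can now state the exact order.

\begin{theorem}\label{main}
For $r\ge2$, $1\le p\le\infty$, $n\ge2$, $m\ge1$ and $K\ge1$,
\[
C^{-1}\Lambda^r\le J_{r,p}(n,m,K)\le C\Lambda^r,
\]
where $\Lambda$ is defined in \eqref{law} and $C$ depends only on $r$.
\end{theorem}
\begin{proof}
The upper bound is Theorem \ref{upper}. For $f(x)=\sin(nx/\mu)$ with $1\le\mu\le n$ we
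have $\|f\|_p\le1$ and $\Omega_r(f,1/n)_p\le2\mu^{-r}$. Since $|c|_1\le|c|_p$ and
$\|\cdot\|_1\le\|\cdot\|_p$, Theorem \ref{lower} gives the lower bound.
\end{proof}

\begin{corollary}\label{cor}
Fix $r\ge2$, $K\ge1$ and positive integers $m_n$. The following are equivalent.
\begin{enumerate}
\item[(a)] There are linear operators $\mathcal L_n$ on $C(I)$ of the form \eqref{net},
with at most $m_n$ fixed slopes and $|c|_\infty\le K\|f\|_\infty$, such that
$\|f-\mathcal L_nf\|_\infty=O(n^{-r})$ for each $f\in C^r(I)$.
\item[(b)] $m_n\ge\log^*n-O(1)$.
\end{enumerate}
\end{corollary}
\begin{proof}
Condition (b) means that $\ell_{m_n}$, or equivalently $\Lambda$, stays bounded. So (b)
implies (a) by Theorem \ref{upper}. Under (a), the uniform boundedness principle gives
$\|f-\mathcal L_nf\|_\infty\le An^{-r}\max_{j\le r}\|f^{(j)}\|_\infty$ with $A\ge1$
independent of $n$ and $f$. Then Theorem \ref{lower} shows that $\Lambda$ is bounded.
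\end{proof}

\begin{remark}
For $r\ge2$, the numerator of \eqref{snno} is a network with at most $n+1$ neurons, one
slope and $|c|_\infty\le2^r\|f\|_\infty$. The denominator is $1+O(e^{-n/4})$ on
$[\frac14,\frac34]$. So Theorem \ref{lower} applies, and the logistic operators $F_n^r$
do not satisfy the Jackson inequality of order $r$ with a constant independent of $n$,
even away from the endpoints. No other uniformly bounded rule for their coefficients
changes this.
\end{remark}

Next we show that the loss comes from fixing the slopes in advance.

\begin{theorem}\label{trained}
Let $r\ge1$ and $1\le p\le\infty$. For each $f\in L^p(I)$ there is a network $g$ with $n$
neurons of one common slope, depending on $f$, such that $|c|_p\le\|f\|_p$ and
$\|f-g\|_p\le C\,\Omega_r(f,1/n)_p$.
\end{theorem}
\begin{proof}
We may assume that $n$ is large and $\|f\|_p=1$. Let
$\varepsilon=\Omega_r(f,1/n)_p\in[n^{-r},2^r+1]$ and
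$\gamma=\max\{1,\log(1/\varepsilon)\}$. Then $e^{-\gamma}\asymp\varepsilon$ and
$\gamma\le r\log n$. Use Lemma \ref{layer} with $h=5/n$, $w=1/(\gamma h)$, $\nu=n/B$ and
$u=V_\nu F$, where $B\ge20\pi r$. Put $u_0=V_{\nu/\gamma}F$. By \eqref{V} and
\eqref{interp}, with $C$ independent of $B$,
\[
\|u-u_0\|\le C\min\{1,(B\gamma)^re^{-\gamma}\}\le C(B\gamma)^{1/2}e^{-\gamma/(2r)} .
\]
Apply \eqref{wt} separately to $u_0$, which has degree at most $\nu/\gamma$, and to
$u-u_0$. The weights of $Tu$ then satisfy
\[
|c|_p\le\frac CB+\frac CB\,e^{5\pi\gamma/B}(B\gamma)^{1/2}e^{-\gamma/(2r)}\le CB^{-1/2}.
\]
Fix $B$ so that this is at most $1$. For a suitable constant $c_0$, the error of
$g=c_0+Tu$ is at most $\|F-u\|+Ce^{-\gamma}\le C\varepsilon$.
\end{proof}

Finally, let $\B$ be the unit ball of $\R^d$. From here on $\|\cdot\|_2$ and $\Omega_r$
refer to $L^2(\B)$, and $C$ may also depend on $d$. Low frequencies need few directions,
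and the neurons saved in this way take over the role of the additional slopes.

\begin{theorem}\label{multi}
Let $d\ge2$ and $r\ge1$.
\begin{enumerate}
\item[(i)] For each $n$ there are $N\le Cn^d$ pairs
$(\theta_j,b_j)\in\mathbb S^{d-1}\times[-2,2]$ and linear functionals $c_0,\dots,c_N$ such
that, for all $f\in L^2(\B)$,
\[
\Big\|f-c_0(f)-\sum_{j=1}^Nc_j(f)\,\sigma\big(n(\theta_j\cdot x-b_j)\big)\Big\|_2
\le C\,\Omega_r(f,1/n)_2,\qquad \frac1n\sum_{j=1}^Nc_j(f)^2\le C\|f\|_2^2 .
\]
\item[(ii)] For each $A\ge1$ there is $C_A$ such that for every large $n$ some $f\neq0$
has the following property. Any network
$g=c_0+\sum_{j=1}^Nc_j\sigma(w_j(\theta_j\cdot x-b_j))$ with $N\le An^d$, arbitrary
parameters and $\|f-g\|_2\le A\,\Omega_r(f,1/n)_2$ satisfies
$\frac1n\sum_{j=1}^Nc_j^2\ge\|f\|_2^2/C_A$.
\end{enumerate}
\end{theorem}
\begin{proof}
(i) We may assume that $n$ is large. Let $f\mapsto F$ be a linear extension to $\R^d$,
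bounded in $L^2$ and $W_2^r$, with $F$ supported in $2\B$. Put
$k_*=\lfloor\frac12\log_2n\rfloor$ and $\nu_k=2^{-k}n$. Split
$V_nF=\sum_{k=0}^{k_*}u_k$, where $u_k=V_{\nu_k}F-V_{\nu_{k+1}}F$ for $k<k_*$ and
$u_{k_*}=V_{\nu_{k_*}}F$.

By the theorem on well-separated spherical designs \cite{BRV}, there is a set
$\Theta_k\subset\mathbb S^{d-1}$ with $|\Theta_k|\asymp\nu_k^{d-1}$ and mutual distances
at least $1/(C\nu_k)$, over which every polynomial of degree at most $30\nu_k$ has the
same mean as over the sphere. For $\Phi\in L^2(\R^d)$ supported in $2\B$ we claim that
\begin{equation}\label{PP}
\sum_{\theta\in\Theta_k}\int_\R\min\{1,|\tau|/\nu_k\}^{d-1}
|\widehat\Phi(\tau\theta)|^2\,d\tau\le C\|\Phi\|_{L^2(\R^d)}^2 .
\end{equation}
Indeed, a unit ball with centre $y$ meets at most $C(1+\nu_k/(1+|y|))^{d-1}$ of the
lines $\R\theta$. So the left side is the integral of $|\widehat\Phi|^2$ against a
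measure of mass at most $C$ on every unit ball. Moreover
$\widehat\Phi=\widehat\Phi*\varphi$ for a fixed Schwartz function $\varphi$, whence
$|\widehat\Phi|^2\le C|\widehat\Phi|^2*|\varphi|$. Integration gives \eqref{PP}.

For $\theta\in\Theta_k$ define the real function
\[
v_{k,\theta}(s)=\frac{|\mathbb S^{d-1}|}{2(2\pi)^d|\Theta_k|}
\int_\R|\tau|^{d-1}\widehat u_k(\tau\theta)e^{i\tau s}\,d\tau .
\]
For $x\in\B$, $y\in2\B$ and $|\tau|\le\nu_k$, Taylor's formula approximates
$e^{i\tau\theta\cdot(x-y)}$ on the sphere within $e^{-\nu_k}$ by a polynomial in $\theta$
of degree at most $30\nu_k$. The multipliers defining $u_k$ are radial, so Fourier
inversion in polar coordinates gives
\begin{equation}\label{cub}
\Big|u_k(x)-\sum_{\theta\in\Theta_k}v_{k,\theta}(\theta\cdot x)\Big|
\le C\nu_k^de^{-\nu_k}\|f\|_2\qquad(x\in\B).
\end{equation}
Let $E_k^2=\sum_\theta\|v_{k,\theta}\|_{L^2(\R)}^2$. Then
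\begin{equation}\label{energy}
E_k\le C\min\{\|f\|_2,\,(4^k/n)^r\|f\|_{W_2^r}\}.
\end{equation}
The first bound follows from \eqref{PP} with $\Phi=F$, and it implies the second when
$k=k_*$. For $k<k_*$ only $|\tau|\ge\nu_k/4$ contributes, and we apply \eqref{PP} to the
derivatives of $F$ of order $r$.

Now replace each $v_{k,\theta}$ by the network of Lemma \ref{layer}, with $w=n$,
$\gamma_k=2r(k+1)$ and $h_k=1/(\gamma_kn)$. Let $g$ be the sum of the resulting ridge
functions, plus the constant for which $\int_\B(g-f)=0$. Since $d\ge2$, the number of
neurons is at most
\[
\sum_k5\gamma_kn|\Theta_k|\le Cn^d\sum_k(k+1)2^{-k(d-1)}\le Cn^d .
\]
By \eqref{wt} and \eqref{energy},
$\sum_{j\ge1}c_j^2\le C\sum_k\nu_k^2h_kE_k^2\le Cn\|f\|_2^2$.

The remainders $R_{k,\theta}$ of Lemma \ref{layer} have spectrum in
$\{|\tau|\ge\nu_k\}$, and for $\Phi\in L^2(\B)$
\[
\int_\B\Phi(x)R_{k,\theta}(\theta\cdot x)\,dx
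=\frac1{2\pi}\int_\R\widehat R_{k,\theta}(\tau)\,\widehat\Phi(-\tau\theta)\,d\tau .
\]
By the Cauchy--Schwarz inequality, \eqref{PP} and duality,
$\|\sum_\theta R_{k,\theta}(\theta\cdot x)\|_2\le Ce^{-\gamma_k}E_k$. The remainders
$\widetilde R_{k,\theta}$ and the errors \eqref{cub} add up to at most $Cn^{-r}\|f\|_2$,
because $w=n$ and $\nu_k\ge\sqrt n$. Therefore
\[
\|f-g\|_2\le\|F-V_nF\|_2+C\sum_ke^{-2rk}E_k+Cn^{-r}\|f\|_2 .
\]
As $4<e^2$, the estimates \eqref{V}, \eqref{energy} and \eqref{interp} prove (i).

(ii) Fix a real $\psi\in C_c^\infty(\B)$, $\psi\neq0$, and a point $y$ with $|y|=2$. Let
$f(x)=\psi(x)\cos(\xi|x-y|^2)$ with $\xi=\varepsilon n$. For large $n$ we have
$\|f\|_2\asymp1$ and $\Omega_r(f,1/n)_2\le C\varepsilon^r$. Choose
$\varepsilon=\varepsilon(A)$ so small that the assumption gives
$\|f-g\|_2\le\frac12\|f\|_2$.

The integral of $f$ over any half-space is $O(\xi^{-(d+1)/2})$, uniformly in the
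half-space. To see this, integrate $\psi e^{i\xi|x-y|^2}$ by parts $d$ times along the
field $(x-y)/|x-y|^2$. Each step gains a factor $\xi^{-1}$. Each boundary term contains
a Fresnel integral in $d-1$ variables with a uniformly smooth, compactly supported
amplitude, and such an integral is $O(\xi^{-(d-1)/2})$.

On $\B$, every neuron and the constant $1$ are averages of indicators of half-spaces.
Also $|c_0|\le C+\sum_{j\ge1}|c_j|$. Hence
\[
\tfrac12\|f\|_2^2\le\int_\B fg\le C\xi^{-(d+1)/2}\Big(1+\sum_{j\ge1}|c_j|\Big).
\]
For large $n$ this gives
$\sum_{j\ge1}c_j^2\ge N^{-1}(\sum_{j\ge1}|c_j|)^2\ge\xi^{d+1}/(CAn^d)$, which proves (ii).
\end{proof}

\end{document}
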